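# A greedy approach to sparse minimization below order 2K

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we look for a $K$-sparse minimizer of a function $f$, assuming that for a known $\beta>0$ the map $\mathbf I-\nabla f/\beta$ is $\delta_m$-Lipschitz on the coordinate subspaces of dimension $m$. Dupé and Anthoine proved that a generalization of CoSaMP converges linearly, up to a noise term, when $\delta_{4K}\le(2\sqrt3-3)/3\approx0.155$. With other greedy algorithms, we obtain this conclusion at every order $tK$, $1\le t\le2$.

One gradient per iteration gives convergence in mean square when $\delta_K<1/2$. For $t>1$ and $\delta_{tK}$ below an explicit threshold, the error is halved with a number of gradients that depends neither on $K$ nor on the dimension. With a number of gradients exponential in $K$, but still independent of the dimension, $\delta_{tK}<1/\sqrt{3-t}$ suffices. This covers every $\delta_{4K}<1$.

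The results hold for general operators in place of $\nabla f$, and in that class both thresholds are optimal at each of these orders. At orders $K$ and $2K$, the second threshold is already optimal for quadratic functions.

**Keywords** Sparsity, greedy methods, restricted Lipschitz condition, non-linear operators, query complexity.

## 1 Introduction

In this paper, we consider the problem

$$\min_{a\in\mathbb R^n} f(a)\quad\text{s.t. }\|a\|_0\le K,\tag{1}$$

where $f$ is smooth but need not be convex. We ask how little must be assumed on $f$ for a greedy method to approach a solution.

Dupé and Anthoine [1] met this problem in Poisson denoising. They analyzed GraSP [2], an extension of CoSaMP [3], through the Lipschitz constant $\delta_m$ of a gradient step on coordinate subspaces of dimension $m$. Their Theorem 6 gives linear convergence up to a noise term if $\delta_{4K}\le(2\sqrt3-3)/3$. They also observed that such conditions make sense for operators that are not gradients.

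Later work on greedy methods is mainly of two kinds. The first improves the constants for least squares. The best published restricted isometry bounds that we know are $0.5102$ at order $4K$ for CoSaMP and $0.618$ at order $3K$ for iterative hard thresholding (IHT) [4, 5]. The second treats more general functions and operators [6, 7, 8]. Arbitrary condition numbers can also be handled, if the support size and the order grow with the condition number [9].

These analyses compare an iterate directly with the solution, so they involve at least $2K$ coordinates at once. Lower orders are well understood for $\ell_1$ minimization with linear measurements, where the sharp isometry bound is known at every order [10, 11, 12]. We know of no counterpart for non-linear problems. The difficulty is that a condition of order below $2K$ may say nothing about the interior of the segment joining two feasible points.

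Our contributions are twofold, and concern all orders $tK$ with $1\le t\le2$.

i) We give greedy algorithms with a known step size that converge up to a threshold $\delta_{\rm u}(t)$. Their cost is polynomial up to a threshold $\delta_{\rm f}(t)\le\delta_{\rm u}(t)$. At order $K$, where the assumption only involves feasible points, $\delta_{\rm f}=1/2$ and $\delta_{\rm u}=1/\sqrt2$.

ii) We show that both thresholds are exact for general operators. Above $\delta_{\rm f}$, every algorithm needs exponentially many evaluations in $K$. At $\delta_{\rm u}$, the solution may fail to be unique.

Section 2 presents the assumption and the two thresholds. Section 3 contains the algorithms and their guarantees, which we compare with earlier results in Section 4. Section 5 gives the counterexamples. The proofs are in the Appendix.

## 2 Sparse minimization under a low-order condition

### 2.1 Sparse vectors

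We write $\|\cdot\|$ for the Euclidean norm and $\Sigma_k$ for the set of vectors with at most $k$ non-zero entries. The vector $v_I$ equals $v$ on $I$ and zero elsewhere. The map $H_k$ keeps the $k$ largest entries in magnitude, with ties broken by index. Then $\|v\|_{(k)}=\|H_kv\|$ is a norm.

### 2.2 The restricted Lipschitz condition

Let $F:\mathbb R^n\to\mathbb R^n$ be any operator. For Problem (1), $F=\nabla f$. We fix $\beta>0$ and set $T=\mathbf I-F/\beta$.

**Definition 1** (after [1, Definition 5]). *The constant $\delta_m$ is the least number such that*

$$\|T(a)-T(b)\|\le\delta_m\|a-b\|\quad\text{whenever }|\operatorname{supp}a\cup\operatorname{supp}b|\le m.\tag{2}$$

In [1], $\beta$ must also be a restricted Lipschitz constant of $F$. We drop this requirement. Since $\delta_m$ is non-decreasing in $m$, a lower order gives a weaker assumption. For $m<K$, (2) says nothing near a vector with $K$ non-zero entries, so $K$ is the lowest useful order.

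From now on, $a^*$ is any vector of $\Sigma_K$, for instance a solution of (1). We set

$$S^*=\operatorname{supp}a^*,\qquad \varepsilon=\|F(a^*)\|_{(3K)}/\beta.$$

Up to the scaling by $\beta$, $\varepsilon$ is the noise term of [1]. The order $m=tK$ is an integer, with $1\le t\le2$.

### 2.3 Broken paths

When (2) does not apply to two points, we join them by two segments that meet on their common coordinates. Such paths are familiar in spaces made of glued orthants [13].

**Proposition 2.** *If $\operatorname{supp}x\subset R$, $S^*\subset Q$ and $|R|,|Q|\le m$, then*

$$\|T(x)-T(a^*)\|^2\le\delta_m^2\left(\|x-a^*\|^2+2\|a^*_{R^c}\|\,\|x_{Q^c}\|\right).\tag{3}$$

*For every $x\in\Sigma_K$,*

$$\|T(x)-T(a^*)\|\le\sqrt{3-t}\;\delta_m\|x-a^*\|.\tag{4}$$

### 2.4 Two thresholds

**Definition 3.** *The fast threshold and the uniqueness threshold are*

$$\delta_{\rm f}(t)=\frac1{\sqrt{1+c(t)}},\qquad\delta_{\rm u}(t)=\frac1{\sqrt{3-t}},$$

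*where*

$$c(t)=\begin{cases}\left(\sqrt{3t}-2\sqrt{t-1}\right)^2&\text{if }1\le t\le3/2,\\[2pt] \dfrac1{4(t-1)}&\text{if }3/2\le t\le2.\end{cases}$$

Both are continuous. We have $\delta_{\rm f}\le\delta_{\rm u}$, with equality only at $t=3/2$ (Appendix C.1).

## 3 Greedy minimization algorithms

We begin with order $K$. Like GraSP, Algorithm 1 selects $2K$ directions. It then keeps $K$ of them at random, so $F$ is only evaluated at feasible points.

---

**Algorithm 1:** Greedy selection with random pruning.

**Initialization:** $\hat a^0=0$.

**For** $i=0,1,\dots$

1. *Take a step:* $v=T(\hat a^i)$.
2. *Select:* $\mathcal G=\operatorname{supp}H_{2K}v$. If $|\mathcal G|\le K$, set $\hat a^{i+1}=v$ and skip steps 3 to 5.
3. *Weight:* for $j\in\mathcal G$, set $\pi_j=\min(1,v_j^2/\sigma^2)$, with $\sigma>0$ such that $\sum_{\mathcal G}\pi_j=K$.
4. *Draw* a set $R\subset\mathcal G$ of size $K$ with $\mathbb P(j\in R)=\pi_j$.
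5. *Prune:* $\hat a^{i+1}=v_R$.

---

Step 4 is done by systematic sampling [14]. One lays intervals of lengths $\pi_j$ end to end on $[0,K)$, draws $U$ uniformly in $[0,1)$, and keeps the intervals that meet $U+\mathbb Z$.

**Theorem 4.** *If $\delta_K<1/2$, the iterates of Algorithm 1 satisfy*

$$\left(\mathbb E\|\hat a^i-a^*\|^2\right)^{1/2}\le(2\delta_K)^i\|a^*\|+\frac{\sqrt2\,\varepsilon}{1-2\delta_K}.\tag{5}$$

As in [1], the bound is the sum of a geometric term and a noise term. Under the assumption of [1], the rate is below $0.31$ and the noise term is at most $2.05\,\varepsilon$. Appendix B also gives a deterministic version with at most $2K$ evaluations per iteration.

To reach the other thresholds, we follow several candidates for a few steps and keep the one with the smallest residual, as multipath matching pursuit does [15]. A candidate may shrink some entries instead of removing them, which is known to help thresholding methods [16].

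Let $L,\ell$ be positive integers and let $\Gamma\subset[0,1]$ be a finite set containing $0$ and $1$. The list $\mathcal L(v)$ is built as follows.

- Sort the coordinates by decreasing $|v_j|$. The first $\min(n,(L+1)K)$ form the *window*.
- Cut the window into consecutive *blocks* of length $\ell$. The last block may be shorter.
- Multiply $v$ on each block by an element of $\Gamma$, in all possible ways, and set it to zero outside the window.
- Retain the resulting vectors that belong to $\Sigma_m$.

---

**Algorithm 2:** Greedy selection with branching, of depth $D$.

**Initialization:** $\hat a^0=0$.

**For** $i=0,1,\dots$

1. *Start:* $\mathcal V_0=\{\hat a^i\}$.
2. *Branch:* for $d=1,\dots,D$, set $\mathcal V_d=\{T(x):x\in\mathcal L(v),\ v\in\mathcal V_{d-1}\}$.
3. *Prune:* $\mathcal Z=\{H_Kv:v\in\mathcal V_D\}$.
4. *Choose:* $\hat a^{i+1}\in\operatorname{argmin}_{z\in\mathcal Z}\|F(z)\|_{(2K)}$.

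---

The following theorem is our main result.

**Theorem 5.** *Let $1\le t\le2$ and $0\le\delta<\delta_{\rm u}(t)$. There are a constant $C=C(t,\delta)$ and parameters of Algorithm 2, depending only on $t,\delta,K$, such that whenever $\delta_{tK}\le\delta$,*

$$\|\hat a^{i+1}-a^*\|\le\tfrac12\|\hat a^i-a^*\|+C\varepsilon.\tag{6}$$

*The number of evaluations of $F$ in one iteration is at most*

*(a) $C^K$ in all cases;*

*(b) $C$, if moreover $t>1$ and $\delta<\delta_{\rm f}(t)$.*

Neither count depends on $n$. Apart from these evaluations, an iteration takes time $O(C^Kn\log n)$ in case (a) and $O(Cn\log n)$ in case (b). Since $\delta_{2K}\le\delta_{4K}$, case (a) with $t=2$ applies whenever $\delta_{4K}<1$. The constant $C$ given by the proof is very large, so Algorithm 2 is not intended for practical use.

## 4 Discussion

Let us compare these results with what earlier tools provide. Hard thresholding increases the distance to a $K$-sparse vector by a factor of at most $(1+\sqrt5)/2$, and this factor is tight [4, 5]. Together with (4), this makes IHT converge when $\delta_{tK}<\frac{\sqrt5-1}2\,\delta_{\rm u}(t)$. Table 1 shows the gain over that bound.

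| Order | $K$ | $5K/4$ | $3K/2$ | $7K/4$ | $2K$ |
|---|---|---|---|---|---|
| IHT, from [4, 5] and (4) | 0.437 | 0.467 | 0.505 | 0.553 | 0.618 |
| $\delta_{\rm f}$ (polynomial cost) | 0.500 | 0.730 | 0.816 | 0.866 | 0.894 |
| $\delta_{\rm u}$ ($C^K$ evaluations) | 0.707 | 0.756 | 0.816 | 0.894 | 1 |

Table 1: Rounded thresholds. The condition of [1] is about $0.155$ at order $4K$.

A change of algorithm is necessary, because no condition of order below $2K$ can control GraSP. Take $n=2K$ and $f(a)=\frac12\|a-b\|^2-\chi(a)$, where $b$ has no zero entry. Let $\chi$ be a tall smooth bump, supported in a ball where all coordinates exceed $\|b\|_\infty$. With $\beta=1$, we have $\delta_m=0$ for all $m<2K$. Yet GraSP selects every coordinate at each iteration, minimizes $f$ globally, and prunes a point of that ball. Moving the ball away makes its error arbitrarily large without changing the solution of (1) or $\varepsilon$.

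For least squares, $\delta_m$ is at least the usual isometry constant of the matrix scaled by $\beta^{-1/2}$. Our thresholds therefore do not contradict the bound $1/3$ of [10]. In that case, $\delta_K<1/2$ implies through (4) the order-$2K$ condition of [11], so Theorem 4 is mainly of interest for non-linear $F$.

The left side of (2) can be weakened. With the same proofs, it may be measured in $\|\cdot\|_{(3K)}$ for Theorem 4 and in $\|\cdot\|_{((L+2)K)}$ for Theorem 5.

Finally, the regularized Poisson likelihood of [1] has gradient $\mu^{-1}\Phi^*(\mathbf I-P)\Phi$, where $\mu>0$ and $P$ acts on a pixel with count $y$ by

$$P(\xi)=\tfrac12\left(\xi-\mu+\sqrt{(\xi-\mu)^2+4\mu y}\right).$$

The function $\xi-P(\xi)$ is bounded on $\xi\ge0$. If the dictionary $\Phi$ has a non-negative atom, the gradient is therefore bounded along a coordinate ray, and $\delta_1\ge1$ for every $\beta$. For such dictionaries, neither the theorem of [1] nor ours applies to this function.

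## 5 Counterexamples

We now show that the thresholds cannot be raised. An algorithm may be randomized and may evaluate $F$ at any point, sparse or not.

**Theorem 6.** *Let $1\le t\le2$ and $\beta=1$.*

*(a) There is a continuous operator on $\mathbb R^{2K}$ with $\delta_{tK}\le\delta_{\rm u}(t)$ and two distinct $K$-sparse zeros. For $t=1$ and $t=2$, it can be the gradient of a convex quadratic function.*

*(b) Let $\delta>\delta_{\rm f}(t)$. There is $c_0>0$ such that, for all large $K$, there is a random continuous operator $F$ in dimension $O(K)$ with the following properties. It always has $\delta_{tK}\le\delta$ and a unique $K$-sparse zero $a^*\ne0$. Every algorithm making at most $e^{c_0K}$ evaluations of $F$ returns $\hat a$ with*

$$\|\hat a-a^*\|\ge c_0\|a^*\|$$

*with probability at least $1-e^{-c_0K}$.*

In (a), both zeros have $\varepsilon=0$, so no sequence can satisfy (6) for both. By (b), an exponential cost as in Theorem 5(a) is unavoidable for operators strictly between the two thresholds.

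## 6 Conclusion

We lowered the order in the convergence theorem of [1] from $4K$ to $K$, using other greedy algorithms and a known step size. For general operators, we determined at each order between $K$ and $2K$ the threshold for convergence and the threshold for polynomial cost. The two coincide only at order $3K/2$.

The positive results all apply to gradients. Apart from the quadratic examples, however, our counterexamples are not gradients. It remains open whether gradients allow a larger fast threshold, or a larger uniqueness threshold for $1<t<2$.

## Appendix

### A. Proof of Proposition 2

Let $W=R\cap Q$, $w=\|(x-a^*)_W\|$, $b=\|x_{Q^c}\|$ and $u=\|a^*_{R^c}\|$. Then $\|x-a^*\|^2=w^2+b^2+u^2$.

Choose $\tau\in[0,1]$ with $u=\tau(b+u)$, and set $y=(\tau x+(1-\tau)a^*)_W$. We have

$$\|x-y\|=(1-\tau)\sqrt{w^2+(b+u)^2},\qquad\|y-a^*\|=\tau\sqrt{w^2+(b+u)^2}.$$

The pair $x,y$ is supported in $R$, and the pair $y,a^*$ in $Q$. Applying (2) to both pairs and adding gives (3).

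Now let $x\in\Sigma_K$. Form $R$ by adding to $\operatorname{supp}x$ the indices of the $m-K$ largest entries of $a^*$ outside $\operatorname{supp}x$, or all of them if there are fewer. Form $Q$ in the same way, with $x$ and $a^*$ exchanged. Removing the $m-K$ largest entries of a $K$-sparse vector leaves at most a fraction $2-t$ of its squared norm. Hence

$$2ub\le u^2+b^2\le(2-t)\|x-a^*\|^2,$$

and (4) follows from (3). ∎

### B. Proof of Theorem 4

We first show that, given $v$,

$$\mathbb E\|\hat a^{i+1}-a^*\|^2\le2\|v-a^*\|_{(3K)}^2.\tag{7}$$

This is clear if $|\mathcal G|\le K$. Otherwise, set $\pi_j=0$ outside $\mathcal G$ and consider

$$\Delta_j=\pi_j(v_j-a_j^*)^2+(1-\pi_j)(a_j^*)^2-2(v_j-a_j^*)^2.$$

Maximizing over the value $a^*_j$ gives $\Delta_j\le(1-\pi_j)(2-\pi_j)v_j^2$. There are three cases.

- Let $j\in S^*\cap\mathcal G$. Either $\pi_j=1$ or $v_j^2=\pi_j\sigma^2$. Since $\pi_j(2-\pi_j)\le1$, we get $\Delta_j\le(1-\pi_j)\sigma^2$.
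- Let $j\in S^*\setminus\mathcal G$. Either $v_j=0$, or $|\mathcal G|=2K$ and some probability in $\mathcal G$ is at most $1/2$. In both cases $v_j^2\le\sigma^2/2$, so $\Delta_j\le\sigma^2$.
- Let $j\in\mathcal G\setminus S^*$. Then $\Delta_j=(\pi_j-2)v_j^2\le-v_j^2\le-\pi_j\sigma^2$.

Thus $\sum_{\mathcal G\cup S^*}\Delta_j\le\sigma^2(|S^*|-K)\le0$. Since $|\mathcal G\cup S^*|\le3K$, this proves (7).

Next, $T(a^*)=a^*-F(a^*)/\beta$, so (4) gives

$$\|v-a^*\|_{(3K)}\le\sqrt2\,\delta_K\|\hat a^i-a^*\|+\varepsilon.$$

By (7) and Minkowski's inequality, the left side $e_i$ of (5) satisfies $e_{i+1}\le2\delta_Ke_i+\sqrt2\,\varepsilon$. Iterating gives (5). ∎

For a deterministic version, note that systematic sampling has at most $2K$ outcomes. Let $v^{i+1}$ be the expectation of $T$ over the pruned versions of $v^i$. By (4) and (7),

$$\|v^{i+1}-a^*\|_{(3K)}\le2\delta_K\|v^i-a^*\|_{(3K)}+\varepsilon.$$

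The output $H_Kv^i$ is then controlled by the standard bound

$$\|H_Kv-a^*\|\le2\|v-a^*\|_{(2K)}.\tag{8}$$

This bound holds because $H_Kv$ is a best $K$-sparse approximation of $v_I$, where $I=S^*\cup\operatorname{supp}H_Kv$.

### C. Proof of Theorem 5

#### C.1 An identity

For $t\le3/2$, set $\theta(t)=1-\sqrt{3(t-1)/t}$ and $p_t=(1+\theta(t))/2$. For $t\ge3/2$, set $\theta(t)=0$ and $p_t=1/(2t-1)$. With $c=c(t)$ and $\theta=\theta(t)$, we have for all real $p$

$$c(1-p)(1+\theta-p)-(1-tp)(p+\theta+\theta^2)=(c+t)(p-p_t)^2.\tag{9}$$

For $t\le3/2$, substitute $1=\frac t3(2+2\theta-\theta^2)$ and $c=\frac t3(1+2\theta)^2$. Both sides become $\frac t3(1+\theta+\theta^2)(2p-1-\theta)^2$. For $t\ge3/2$, both sides equal $((2t-1)p-1)^2/(4(t-1))$.

Taking $p=0$ in (9) gives $\theta\le c$. Taking $p=1/2$ gives $c\ge2-t$, strictly unless $t=3/2$. This is the comparison of thresholds stated in Section 2.4.

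#### C.2 One good candidate is enough

Write $r(v)=\|v-a^*\|_{((L+2)K)}$ and $\gamma=\sqrt{3-t}\,\delta<1$. Suppose that $L$ and $\rho<1$ depend only on $t,\delta$, and that

$$\text{for every }v,\text{ some }x\in\mathcal L(v)\text{ satisfies }\|T(x)-T(a^*)\|\le\rho\,r(v).\tag{10}$$

For this $x$, we have $r(T(x))\le\rho\,r(v)+\sqrt{L+2}\,\varepsilon$. By induction on the depth and (8), some $z\in\mathcal Z$ satisfies

$$\|z-a^*\|\le2\rho^D\|\hat a^i-a^*\|+\frac{2\sqrt{L+2}}{1-\rho}\,\varepsilon.$$

For any $y\in\Sigma_K$, write

$$F(y)/\beta=(y-a^*)-(T(y)-T(a^*))+F(a^*)/\beta.$$

Since $y-a^*\in\Sigma_{2K}$, (4) gives

$$(1-\gamma)\|y-a^*\|-\varepsilon\le\|F(y)\|_{(2K)}/\beta\le(1+\gamma)\|y-a^*\|+\varepsilon.$$

Step 4 therefore ensures that

$$(1-\gamma)\|\hat a^{i+1}-a^*\|\le2\|z-a^*\|+2\varepsilon.$$

Choosing $D$ with $8\rho^D\le1-\gamma$ gives (6).

If every list has at most $B$ elements, an iteration uses at most $(D+1)B^D$ evaluations. It remains to prove (10) with $B$ exponential in $K$ for part (a), and with $B$ bounded for part (b).

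#### C.3 Truncation, and part (a)

Fix $v$ and let $r=r(v)$. If $r=0$, then $v=a^*\in\mathcal L(v)$ and (10) holds. Assume $r>0$.

Let $J$ be the union of the blocks that contain an entry with $v_j^2>r^2/(LK)$. If the window is not the whole index set, it has at least $LK$ indices outside $S^*$, and their squared entries sum to at most $r^2$. Hence every $j\notin J$, in the window or not, satisfies $v_j^2\le r^2/(LK)$. It follows that

$$\|v_J-a^*\|\le\|(v-a^*)_{J\cup S^*}\|+\|v_{S^*\setminus J}\|\le(1+L^{-1/2})\,r.\tag{11}$$

For part (a), take $\ell=1$, $\Gamma=\{0,1\}$, and $L$ so large that $\rho=\gamma(1+L^{-1/2})<1$. The vector $x=v_{J\cap S^*}$ is $K$-sparse and belongs to $\mathcal L(v)$. It is at least as close to $a^*$ as $v_J$ is. Thus (4) and (11) give (10), with $B=2^{(L+1)K}$.

#### C.4 Part (b)

**Parameters.** By continuity, choose $s\in(1,t)$ with $\delta<\delta_{\rm f}(s)$. In this subsection, $c=c(s)$ and $\theta=\theta(s)$. Choose integers $L$ and $M$ such that

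$$\rho:=\delta\sqrt{1+c}\,(1+L^{-1/2})<1,\qquad M\ge\frac{2(4L+5)}{t-s}.$$

Set

$$\eta=\frac{t-s}{8+2M\ln(LM)},\qquad\ell=\lfloor\eta K\rfloor,\qquad\Gamma=\{0,1\}\cup\Big\{\frac\theta{\theta+k/M}:1\le k\le M\Big\}.$$

If $\eta K<1$, then $K$ is bounded and the parameters of part (a) already give a bounded cost. Otherwise $\ell\ge\eta K/2$, so there are at most $1+2(L+1)/\eta$ blocks. Then $B$ depends only on $t$ and $\delta$.

We build $x$ by *keeping*, *damping* or *dropping* each block of $J$, and we set $x=0$ outside $J$. Let $R$ be the union of the kept and damped blocks. Let $Q$ be the union of $S^*$ and the kept blocks. We will obtain $|R|,|Q|\le m$ and

$$\Psi:=\|x-a^*\|^2+\theta\|a^*_{R^c}\|^2+\theta^{-1}\|x_{Q^c}\|^2\le(1+c)\|v_J-a^*\|^2.\tag{12}$$

If $\theta=0$, we will have $x_{Q^c}=0$, and the term in $\theta^{-1}$ is read as zero. The bracket in (3) is at most $\Psi$, so (3), (11) and (12) imply (10).

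The coordinates outside $J$ contribute $(1+\theta)\|a^*_{J^c}\|^2$ to $\Psi$. Since $\theta\le c$, they respect (12). It remains to treat the blocks of $J$.

**The cost of each action.** For a block $I$, put

$$e=\|(v-a^*)_{I\cap S^*}\|,\qquad b=\|v_{I\setminus S^*}\|,\qquad E_I=e^2+b^2=\|(v-a^*)_I\|^2.$$

Keeping the block means $x_I=v_I$. It contributes $E_I$ to $\Psi$.

For the other two actions, suppose that $q\in(0,1]$ satisfies

$$q\|v_I\|^2\le b^2,\tag{13}$$

and let $p=1-q$. Then $\|v_{I\cap S^*}\|\le\sqrt{p/q}\;b$.

Dropping the block means $x_I=0$. By Cauchy–Schwarz, it contributes at most

$$(1+\theta)\left(e+\sqrt{p/q}\;b\right)^2\le\frac{1+\theta}q\,E_I.$$

Damping the block means $x_I=\frac\theta{\theta+q}v_I$. The coordinates in $I\cap S^*$ then contribute at most

$$\left(e+\frac{\sqrt{pq}}{\theta+q}\,b\right)^2\le\left(1+\frac p{\theta+q}\right)\left(e^2+\frac q{\theta+q}\,b^2\right).$$

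Those in $I\setminus S^*$ contribute $\theta(1+\theta)b^2/(\theta+q)^2$. The total is at most $\frac{1+\theta}{\theta+q}E_I$.

Thus keeping, damping and dropping cost at most $E_I$ times

$$1,\qquad\frac{1+\theta}{\theta+q},\qquad\frac{1+\theta}q,\tag{14}$$

respectively. The first factor is the smallest.

**Flat blocks.** Call a block $I\subset J$ *flat* if $\min_Iv_j^2\ge(1-1/M)\max_Iv_j^2$. For such a block, let $\bar q=|I\setminus S^*|/|I|$. Let $q$ be $(1-1/M)\bar q$ rounded down to a multiple of $1/M$, and let $p=1-q$. Then inequality (13) holds, and $\bar q-2/M\le q\le\bar q$.

We first give the three actions fractional weights. If $sp\ge1$, take $(\pi_0,\pi_1,\pi_2)=(1,0,0)$. Otherwise $q>0$, and we take

$$\pi_0=\frac{(s-1)p}q,\qquad\pi_1=\frac{p(1-sp)}q,\qquad\pi_2=1-sp.$$

These weights sum to one. The weighted mean of the factors (14) is

$$1+\frac{(1-sp)(p+\theta+\theta^2)}{q(\theta+q)}\le1+c,$$

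by (9) with $s$ in place of $t$.

In both cases, $\pi_0+\pi_1\le sp$ and $\pi_0q\le(s-1)p$. Using $s\le2$ and $\bar q-2/M\le q\le\bar q$, we obtain

$$\begin{aligned}(\pi_0+\pi_1)|I|&\le s\,|I\cap S^*|+4|I|/M,\\ \pi_0\,|I\setminus S^*|&\le(s-1)|I\cap S^*|+4|I|/M.\end{aligned}\tag{15}$$

The left sides are the weighted contributions of $I$ to $|R|$ and to $|Q\setminus S^*|$.

**Rounding.** Flat blocks with $sp\ge1$ are kept. Let the weights of the $h$ other flat blocks vary, each in its simplex, with two linear constraints: neither left side of (15), summed over these blocks, may increase. Minimize the total weighted cost given by (14).

The minimum is attained at a vertex. A vertex has at most $h+2$ non-zero weights, so all blocks but at most two receive a single action. We keep these exceptional blocks. This does not increase the cost bound, and it adds at most $2\ell$ to each of the two counts.

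**Other blocks.** We keep every block of $J$ that is not flat. Together with the preceding steps, this gives (12). We must still count the indices outside $S^*$ in these blocks.

At most $K/M$ such indices have $v_j^2>Mr^2/K$, because their squared entries sum to at most $r^2$.

Now consider the non-flat blocks of $J$ that contain an entry with $v_j^2\le Mr^2/K$. Except for the first of them, their largest squared entries lie in $(r^2/(LK),\,Mr^2/K]$. From one such block to the next, the largest squared entry is multiplied by at most $1-1/M$. There are therefore at most $2+M\ln(LM)$ such blocks.

Adding these counts to (15), and using $|S^*|\le K$, we get

$$\max(|R|,|Q|)\le sK+\frac{(4L+5)K}M+\ell\,\big(4+M\ln(LM)\big)\le tK.$$

Hence $x\in\mathcal L(v)$ and (3) applies. This proves (10) and the theorem. ∎

### D. Proof of Theorem 6

#### D.1 A family of operators

Let $n\ge m$, let $S$ be a set of $K$ indices, and let $a^*=\mathbf 1_S$. For $a\in\Sigma_m$, let $z_1\ge z_2\ge\cdots$ be the magnitudes of the entries of $a$ outside $S$. Define $d(a)\ge0$ by

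$$d(a)^2=\|a-a^*\|^2+2\sum_{j>m-K}z_j.$$

The function $d$ is $1$-Lipschitz on each coordinate subspace of dimension $m$. To see this, let $|I|=m$ and $k=|I\setminus S|$, so that $|S\setminus I|=k-(m-K)$. For $a$ supported in $I$,

$$d(a)^2=\|(a-a^*)_{I\cap S}\|^2+\sum_{j\le m-K}z_j^2+\sum_{m-K<j\le k}(z_j+1)^2.$$

Taking magnitudes and sorting are $1$-Lipschitz operations. So $d$ is the norm of a $1$-Lipschitz map on this subspace.

Passing through $a_{\operatorname{supp}b}$ shows that $|d(a)-d(b)|\le2\|a-b\|$ for all $a,b\in\Sigma_m$. Hence

$$\tilde d(a)=\sup_{b\in\Sigma_m}\big[d(b)-2\|a-b\|\big]+2\|a-H_ma\|$$

is a continuous extension of $d$ to $\mathbb R^n$, and $\tilde d(a)\ge d(H_ma)$.

Given $u\in\mathbb R^n$ and $d_0>0$, set

$$T(a)=a^*+\min\big(1,\tilde d(a)/d_0\big)(u-a^*),\qquad F=\mathbf I-T.$$

Then

$$\delta_m\le\frac{\|u-a^*\|}{d_0},\qquad F(a^*)=0,\qquad F(a)=a-u\ \text{ if }d(H_ma)\ge d_0.\tag{16}$$

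#### D.2 Part (a)

Take $n=2K$, $u=\mathbf 1_{S^c}$ and $d_0=d(u)=\sqrt{2K(3-t)}$. By (16), $\delta_m\le1/\sqrt{3-t}$, and both $a^*$ and $u$ are zeros of $F$.

For the quadratic example, let $\Pi$ be the orthogonal projector onto $(u-a^*)^\perp$, and let $f(a)=\frac12\|\Pi(a-a^*)\|^2$. Both $a^*$ and $u$ minimize $f$. The $2K$ entries of $u-a^*$ are $\pm1$, so $\delta_m=\sqrt{t/2}$. This equals $\delta_{\rm u}(t)$ for $t=1$ and $t=2$.

#### D.3 Part (b)

We use the classical method of hiding a random solution behind uninformative answers [17]. Choose $S$ uniformly among the sets of size $K$, with $n>K$ to be fixed below. Put

$$p=K/n,\qquad q=1-p,\qquad u=p\mathbf 1,\qquad d_0=\sqrt{Kq}/\delta.$$

Since $\|u-a^*\|^2=Kq$, (16) gives $\delta_m\le\delta$. Every zero of $F$ lies on the segment $[a^*,u]$, whose only $K$-sparse point is $a^*$.

**A fixed point is far from $a^*$ on average.** Fix $a\in\Sigma_m$. Let

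$$b_j=\min(1,|a_j|),\qquad\vartheta=\max(0,2p-1),\qquad\lambda=\frac{p^2-\vartheta^2}{2q}\ge0.$$

We have $\sum_{j>m-K}z_j\ge\sum_{j\notin S}\min(b_j,\lambda)-\lambda(m-K)$. Hence $d(a)^2\ge\Lambda$, where

$$\Lambda=\sum_{j\in S}(1-b_j)^2+\sum_{j\notin S}\big(b_j^2+2\min(b_j,\lambda)\big)-2\lambda(t-1)K.$$

Its expectation is

$$\mathbb E\Lambda=K-2\lambda(t-1)K+\sum_j\big[b_j^2-2pb_j+2q\min(b_j,\lambda)\big].$$

Each bracket is the minimum of $b_j^2-2(2p-1)b_j$ and $b_j^2-2pb_j+2q\lambda$. Both are at least $-\vartheta^2$. At most $tK$ brackets are non-zero. Therefore $\mathbb E\Lambda\ge K\varphi(p)$, with

$$\varphi(p)=1-t\vartheta^2-2\lambda(t-1)=\begin{cases}q+p(1-tp)/q&\text{if }p\le1/2,\\ q+(4p-1)(1-tp)&\text{if }p\ge1/2.\end{cases}$$

For $t>1$, (9) at $p=p_t$ gives $\varphi(p_t)=(1+c(t))(1-p_t)$ and $tp_t<1$. For $t=1$, we have $\varphi(p)/q\to4=1+c(1)$ as $p\to1$.

Since $1/\delta^2<1+c(t)$, there is in all cases $p_0\in(0,1/t)$ with $\varphi(p_0)>(1-p_0)/\delta^2$. Take $n=\lceil K/p_0\rceil>m$. By continuity of $\varphi$, there is $\zeta>0$ such that, for all large $K$ and all $a\in\Sigma_m$,

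$$\mathbb E\Lambda\ge d_0^2+\zeta K.$$

**Concentration.** We use Hoeffding's inequality for sampling without replacement [18]. A sum of $K$ values drawn from a population contained in an interval of length $w$ falls below its mean by $\zeta K$ or more with probability at most $e^{-2\zeta^2K/w^2}$.

Up to a constant, $\Lambda$ is the sum over $S$ of the numbers $1-2b_j-2\min(b_j,\lambda)\in[-3,1]$. Hence, for every fixed $a\in\Sigma_m$,

$$\mathbb P\big(d(a)<d_0\big)\le e^{-\zeta^2K/8}.\tag{17}$$

Now fix any vector $\hat a$. Clipping its entries to $[0,1]$ does not increase its distance to $a^*$. After clipping, the squared distance has mean at least $npq=Kq$. Up to a constant, it is a sum over $S$ of numbers in $[-1,1]$. Therefore

$$\mathbb P\big(\|\hat a-a^*\|^2<Kq/2\big)\le e^{-q^2K/8}.\tag{18}$$

**Conclusion.** Fix the random choices of an algorithm, and run it on the operator $a\mapsto a-u$ for at most $e^{c_0K}$ evaluations. Its queries and its output do not depend on $S$.

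Apply (17) to $H_m$ of each query, and (18) to the output. By (16), outside an event of probability at most

$$e^{c_0K}e^{-\zeta^2K/8}+e^{-q^2K/8},$$

the run on $F$ is identical, and its error is at least $\sqrt{q/2}\,\|a^*\|$. Since $q\ge1-p_0$, a sufficiently small $c_0$ gives the claim for all large $K$. Averaging over the random choices of the algorithm completes the proof. ∎
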